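# LOWER BOUNDS FOR INEXACT GAUSS-NEWTON ALGORITHMS WITH A TWO-DIMENSIONAL SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The least-squares algorithm of Martínez and Santos (1989) solves the Gauss-Newton equation with relative residual $\eta$, and then minimizes the linearized residual on the plane spanned by this approximate solution and the gradient. We study its worst convergence factor at zero-residual solutions where $J^TJ$ has condition number at most $\kappa$ and the safeguards are inactive. We find this factor exactly for $\eta\ge\kappa^{-1/2}$, within a ratio $\sqrt2$ for smaller $\eta$, and asymptotically as $\eta\to0$. For fixed $\eta<1/\sqrt2$ and large $\kappa$ it is about $1-1/(\eta^2\kappa)$, whereas the plain inexact iteration has factor at most $\eta$. A loss of the same order occurs with Jacobi-preconditioned conjugate gradients, in three variables and from an open set of initial points. Finally, we consider all methods that know $J$ only through products and through an arbitrary solver of tolerance $\eta$, used inside the initial level set. In high dimension they need order $\eta\sqrt\kappa$ calls, in the worst case, to halve the residual of a linear problem. This is sharp up to a constant factor and an additive term depending only on $\eta$.

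**Key Words:** Nonlinear least squares, Inexact Gauss-Newton method, Subspace minimization, Lower bounds.

## 1. INTRODUCTION

This paper concerns the problem

$$\text{Minimize}\quad f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\mathbb R^n,\tag{1}$$

for a $C^1$ mapping $F$ with values in $\mathbb R^m$ and Jacobian $J$. Norms are euclidean. At an iterate $x^k$ we write $F_k=F(x^k)$, $J_k=J(x^k)$, $g_k=J_k^TF_k$ and $B_k=J_k^TJ_k$. An inexact Gauss-Newton step is a vector $w_k$ with

$$\|B_kw_k+g_k\|\le\eta\|g_k\|,\qquad 0<\eta<1.\tag{2}$$

Let $x^*$ be a zero of $F$ at which $J^TJ$ is nonsingular, with condition number at most $\kappa$. By the argument of Dembo, Eisenstat and Steihaug [6], the *plain iteration* $x^{k+1}=x^k+w_k$ converges locally with factor at most $\eta$, whatever $\kappa$ is.

Martínez and Santos [14], modifying a method of Martínez [13], replace $w_k$ by the best step for the linearized problem in $\operatorname{span}\{g_k,w_k\}$, and then backtrack along a parabola. They prove global convergence and give no rate. Since their step is never worse than $w_k$ for the model, one might expect the factor $\eta$ to survive. Our results are the following:

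a) It does not survive. With inactive safeguards and $\eta\ge\kappa^{-1/2}$, we compute the worst factor in closed form. For smaller $\eta$ we enclose it between two bounds whose ratio is less than $\sqrt2$, and the lower one is asymptotically exact as $\eta\to0$.

b) The loss occurs with a standard inner solver. With Jacobi-preconditioned conjugate gradients, and under a condition on the parameters which the values used in [14] satisfy, a linear problem in three variables can take order $\eta^2\kappa$ iterations per digit.

c) If (2) is all that is known about the solver, and $J$ is otherwise available only through products, then in high dimension no descent method avoids a cost of order $\eta\sqrt\kappa$. This includes randomized methods. For fixed $\eta$, the plain iteration halves the residual of the same problems in $O(\log\kappa)$ steps.

The closest earlier analyses that we know are those of Golub and Ye [8] and Knyazev and Lashuk [11] for inexact preconditioning, and of de Klerk, Glineur and Taylor [5] for inexact gradient and Newton steps. For a Newton step, their estimates depend on the error, or the angle, in the energy norm. Converting (2) to that norm, and using the steepest descent bound of Kantorovich [10], gives the factor $\min\{\eta\sqrt\kappa,(\kappa-1)/(\kappa+1)\}$. This bound does not depend on $\eta$ in the range where we find the exact answer.

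It is shown in [11] that additional search directions can be useless; here an additional direction is harmful. Other recent lower bounds concern subspaces of past gradients and steps [12], inexact Hessians [3], and Gauss-Newton methods on nonlinear systems [16]. In c), the difficulty comes from combining (2) with descent.

Section 2 contains the algorithm and the proof of a). Sections 3 and 4 are devoted to b) and c). In Section 5 we draw conclusions and state what remains open. Arithmetic is exact throughout.

## 2. THE RATE OF THE ALGORITHM

Let $0<\underline M\le\overline M$ and $\theta_1,\theta_2\in(0,1)$, with $\theta_1\le\underline M/\overline M$. Let $D_k$ be the diagonal matrix whose entries are the numbers $(x_i^k)^2$, projected on $[\underline M,\overline M]$.

**Algorithm 2.1** (Martínez and Santos [14])

*Step 1:* Evaluate $J_k$ and $g_k$, and stop if $g_k=0$.

*Step 2:* Choose any $w_k$ that satisfies (2).

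*Step 3:* Let $v_k$ minimize $\|J_kv+F_k\|$ over $v\in\operatorname{span}\{g_k,w_k\}$.

*Step 4:* Put $d_1=-D_kg_k$. Put $d_2=v_k$ if

$$g_k^Tv_k\le-\theta_1\|g_k\|\,\|v_k\|,\qquad \underline M\|g_k\|\le\|v_k\|\le\overline M\|g_k\|,\tag{3}$$

and $d_2=d_1$ if not.

*Step 5:* Starting from $t=1$, backtrack along $d=t^2d_2+t(1-t)\dfrac{g_k^Td_2}{g_k^Td_1}d_1$ until

$$f(x^k+d)\le f(x^k)+\theta_2g_k^Td.\tag{4}$$

Then put $x^{k+1}=x^k+d$.

The backtracking rule will play no role. Let $F(x^*)=0$, and let $\lambda_{\min}>0$ and $\lambda_{\max}$ be the extreme eigenvalues of $J(x^*)^TJ(x^*)$. We say that the safeguards are *inactive* if

$$\underline M\lambda_{\max}<1<\overline M\lambda_{\min},\qquad\theta_2<\tfrac12.\tag{5}$$

For $\kappa>1$, let $R(\eta,\kappa)$ be the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$. The supremum is taken over all dimensions, all such problems with $\lambda_{\max}/\lambda_{\min}\le\kappa$, all parameters satisfying (5), and all infinite sequences of Algorithm 2.1 that converge to $x^*$.

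We define

$$K=\frac{\kappa+1}{2\sqrt\kappa},\qquad K_*=\sqrt{\frac{K^2+1}2},\qquad \eta_0=\frac{\kappa-1}{\sqrt\kappa\,(\kappa+1)},\qquad\eta_1=\frac{\kappa-1}{\sqrt{2(\kappa^2+1)}},$$

$$\rho=\rho(\eta,\kappa)=\begin{cases}K\eta&\text{if }\eta\le\eta_0,\\[2mm] \dfrac{2}{\sqrt{(\kappa+1)^2+4/\eta^2}-(\kappa-1)}&\text{if }\eta_0\le\eta\le\eta_1,\\[4mm] \dfrac{\kappa-1}{\kappa+1}&\text{if }\eta\ge\eta_1.\end{cases}\tag{6}$$

In the middle range, $\rho$ is the positive root of

$$\rho^2=\eta^2(1-\rho)(1+\kappa\rho),\tag{7}$$

and it increases from $(\kappa-1)/(2\kappa)=K\eta_0$ to $(\kappa-1)/(\kappa+1)$. Thus $\rho$ is continuous. Note that $\eta_0<\kappa^{-1/2}$ and $K_*<K<\sqrt2K_*$.

We first study a single iteration. Let $A$ be symmetric, with eigenvalues in $[1,\kappa]$. Since $(\kappa I-A)(A-I)$ is positive semidefinite,

$$\|Az\|^2\le(\kappa+1)z^TAz-\kappa\|z\|^2.\tag{8}$$

Put $K_A(z)=\|z\|\,\|Az\|/z^TAz$ for $z\ne0$, and $K_A(0)=1$. Multiplying (8) by $\|z\|^2$ and completing the square gives the Kantorovich inequality $1\le K_A(z)\le K$. By scaling, it also holds for $A^{-1}$.

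**Theorem 2.1**

Let $A$ be as above, $B=A^{-1}$, $g\ne0$ and $\|Bw+g\|\le\eta\|g\|$. Let $v$ minimize $g^Tv+\frac12v^TBv$ on $\operatorname{span}\{g,w\}$, and put $y=g+Bv$. Then:

(a) $\|y\|\le\eta K_A(y)\|g\|$.

(b) There are $\alpha,\beta\ge0$, not both zero and depending only on $\eta$ and $\kappa$, such that $\Phi_A(z)=\alpha z^TAz+\beta\|z\|^2$ satisfies $\Phi_A(y)\le\rho^2\Phi_A(g)$.

(c) There are $C,\bar\eta>0$, depending only on $\kappa$, such that for $\eta\le\bar\eta$,

$$\|y\|^2\le\eta^2\big(K^2+1-K_A(g)^2+C\sqrt\eta\big)\|g\|^2.$$

**Proof.**

Put $r=Bw+g$. By optimality, $y$ is orthogonal to $g$, to $v=A(y-g)$ and to $w=A(r-g)$. Therefore

$$y^Tg=0,\qquad y^TAy=y^TAg=y^TAr.\tag{9}$$

In particular $y^TAy\le\eta\|g\|\,\|Ay\|$, which gives (a).

Let us prove (b). If $\eta\le\eta_0$, we take $(\alpha,\beta)=(0,1)$ and use (a). If $\eta\ge\eta_1$, we take $(\alpha,\beta)=(1,0)$. Indeed, $v$ minimizes $(g+Bv)^TA(g+Bv)$ on the subspace, $-\frac{2\kappa}{\kappa+1}g$ is a competitor, and $\|I-\frac{2\kappa}{\kappa+1}B\|\le\frac{\kappa-1}{\kappa+1}$.

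In the middle range we add two inequalities with suitable weights, in the manner of [5]. Put

$$\nu=1+\kappa\rho,\qquad \alpha=2\nu-\kappa-1.$$

Then $\alpha\ge0$, because $\rho\ge(\kappa-1)/(2\kappa)$. By (9), the inequality $\|y-\rho g\|^2\le(y-\rho g)^TA(y-\rho g)$ reads

$$(2\rho-1)\,y^TAy+\|y\|^2\le\rho^2\big(g^TAg-\|g\|^2\big).\tag{10}$$

Also by (9), $2\nu\,y^TAy\le\nu^2\|r\|^2+\|Ay\|^2$. Using (7) and (8), we obtain

$$\alpha\,y^TAy+\kappa\|y\|^2\le\frac{\nu\rho^2}{1-\rho}\|g\|^2.\tag{11}$$

The sum of $\alpha$ times (10) and $2(1-\rho)$ times (11) is

$$\alpha\,y^TAy+(\kappa+1)\|y\|^2\le\rho^2\big(\alpha\,g^TAg+(\kappa+1)\|g\|^2\big).$$

So (b) holds with $\beta=\kappa+1$.

To prove (c), assume $\|g\|=1$ and define

$$a=g^TAg,\quad\mu=g^TBg,\quad u=Ag-ag,\quad q=\mu g-Bg,\quad\delta=u^Tq=a\mu-1.$$

Both $u$ and $q$ are orthogonal to $g$, and $K_A(g)^2=1+\|u\|^2/a^2$. If $\|u\|\le a\sqrt\eta$, then (c) follows from (a). So let $\|u\|>a\sqrt\eta\ge\sqrt\eta$.

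We have $Bu=aq-\delta g$, hence $u^TBu=a\delta>0$. Put $\omega=\|u\|\,\|q\|/\delta$. The Kantorovich inequality for $B$ and $u$ gives

$$K^2\ge\frac{\|u\|^2(a^2\|q\|^2+\delta^2)}{a^2\delta^2}=\omega^2+K_A(g)^2-1.\tag{12}$$

Moreover, $\|q\|\ge\delta/\|u\|=u^TBu/(a\|u\|)\ge\sqrt\eta/\kappa$.

Write $v=\lambda_1g+\lambda_2w$ and $r^\perp=r-(g^Tr)g$. Splitting $y=g+\lambda_1Bg+\lambda_2(r-g)$ along $g$ and $g^\perp$, we find

$$\lambda_2(1-g^Tr)=1+\lambda_1\mu,\qquad y=-\lambda_1q+\lambda_2r^\perp.$$

Since $\|y\|\le K\eta$, the second equation gives $|\lambda_1|\le\kappa\sqrt\eta\,(K+|\lambda_2|)$. The first then gives $|\lambda_2|\le1+O(\sqrt\eta)$ for small $\eta$, with constants depending only on $\kappa$.

The projector $\Pi=I-qu^T/\delta$ annihilates $q$. It has the same norm as $I-\Pi$, namely $\omega$. By (9), $0\le u^Ty=y^TAy\le\kappa K^2\eta^2$. Hence

$$\|y\|=\Big\|\lambda_2\Pi r^\perp+\frac{u^Ty}{\delta}\,q\Big\|\le\omega\Big(|\lambda_2|\eta+\frac{\kappa K^2\eta^2}{\|u\|}\Big)\le\omega\eta\big(1+O(\sqrt\eta)\big).$$

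Together with (12), this proves (c). □

**Theorem 2.2**

Let $\kappa>1$ and $0<\eta<1$.

(a) If $\eta\ge\eta_0$, then $R(\eta,\kappa)=\rho(\eta,\kappa)$.

(b) If $\eta<\eta_0$, then $K_*\eta\le R(\eta,\kappa)\le K\eta$.

(c) $\lim_{\eta\to0}R(\eta,\kappa)/\eta=K_*$.

The lower bounds are attained on linear problems in three variables.

**Proof.**

*The first trial point is accepted.* Let $x^k\to x^*$, and let $l_k$ and $L_k$ be the least and greatest eigenvalues of $B_k$. Take $k$ large, so that $l_k>0$. By optimality, $-g_k^Tv_k=v_k^TB_kv_k$, and this is twice the decrease of the model. Comparing with the step $-g_k/L_k$, we get

$$\|g_k\|\,\|v_k\|\ge-g_k^Tv_k\ge\max\{\|g_k\|^2/L_k,\ l_k\|v_k\|^2\}\ge\sqrt{l_k/L_k}\,\|g_k\|\,\|v_k\|.$$

By (5) and $\theta_1\le\underline M/\overline M$, the tests (3) hold for large $k$.

The quantities $\|x^k-x^*\|$, $\|F_k\|$, $\|g_k\|$ and $\|v_k\|$ are of the same order, and $F(x^k+v_k)=F_k+J_kv_k+o(\|g_k\|)$. Thus

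$$f(x^k+v_k)-f(x^k)=\tfrac12g_k^Tv_k+o(\|g_k\|^2),$$

and (4) holds with $t=1$. So, for large $k$,

$$x^{k+1}=x^k+v_k,\qquad g_{k+1}=g_k+B_kv_k+o(\|g_k\|).\tag{13}$$

For linear $F$, all this holds for every $k$ and without remainders.

*Upper bounds.* Fix $\kappa'>\kappa$. The matrices $A_k=L_kB_k^{-1}$ converge, and for large $k$ their eigenvalues lie in $[1,\kappa']$. We apply Theorem 2.1, with $\kappa'$ in place of $\kappa$, to $B_k/L_k$, $g_k$ and $L_kw_k$. Then $y=g_k+B_kv_k$, and (13) gives

$$\Phi_{A_{k+1}}(g_{k+1})\le\big(\rho(\eta,\kappa')^2+o(1)\big)\Phi_{A_k}(g_k).$$

Letting $\kappa'\downarrow\kappa$, we obtain $R\le\rho$. This is the upper bound in (a) and (b).

Now put $\tau_k=\|g_{k+1}\|/\|g_k\|$. The function $\|z\|/K_A(z)$ is positively homogeneous in $z$ and continuous in $(A,z)$, also at $z=0$. Hence Theorem 2.1(a) and (13) give

$$\tau_{k-1}\le\eta K_{A_k}(g_k)+o(1).$$

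Let $K'$ and $C'$ be the constants that correspond to $\kappa'$. For small $\eta$, Theorem 2.1(c) gives

$$\tau_k^2\le\eta^2\big(K'^2+1-K_{A_k}(g_k)^2+C'\sqrt\eta\big)+o(1).$$

Therefore

$$2\tau_{k-1}\tau_k\le\tau_{k-1}^2+\tau_k^2\le\eta^2\big(K'^2+1+C'\sqrt\eta\big)+o(1),$$

and so $2R^2\le\eta^2(K'^2+1+C'\sqrt\eta)$. Letting first $\eta\to0$ and then $\kappa'\downarrow\kappa$, we get $\limsup_{\eta\to0} R/\eta\le K_*$.

*Lower bounds.* Take $0<p\le1$, $a=1+p(\kappa-1)$ and $1\le c<a$. Define

$$A=\operatorname{Diag}(\kappa,1,c),\qquad\sigma=\frac{a-c}{a+c},\qquad g_k=\sigma^k\big(\sqrt p,\ \sqrt{1-p},\ (-1)^k\big)^T.\tag{14}$$

For $F(x)=A^{-1/2}x$, the gradient at $x^k=Ag_k$ is $g_k$. We claim that Algorithm 2.1 can generate this sequence whenever $\eta\ge\hat\eta$, where $\hat\eta>0$ is given by

$$\hat\eta^2=\frac{(a-c)^2}{2\|Ag_0\|^2}=\frac{(a-c)^2}{2\big((\kappa+1)a-\kappa+c^2\big)}.\tag{15}$$

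The matrix $S=\operatorname{Diag}(1,1,-1)$ commutes with $A$, and $g_{k+1}=\sigma Sg_k$. So it suffices to treat $k=0$. Put

$$\zeta=\frac{a-c}{\|Ag_0\|^2},\qquad r=\zeta ASg_0,\qquad w_0=A(r-g_0),\qquad v=A(g_1-g_0).$$

Then $\|A^{-1}w_0+g_0\|=\|r\|=\hat\eta\|g_0\|$, so (2) holds. The identities

$$g_0^TSg_0=0,\qquad g_0^TAg_0=a+c,\qquad g_0^TSAg_0=a-c$$

show that $g_1=g_0+A^{-1}v$ is orthogonal to $g_0$, $w_0$ and $v$. Thus $v$ solves Step 3, provided it lies in $\operatorname{span}\{g_0,w_0\}$.

If $p<1$, the second and third coordinates of $w_0$, divided by those of $g_0$, are $\zeta-1>-1$ and $-\zeta c^2-c<-1$. So $g_0$ and $w_0$ span the plane $g_1^\perp$, which contains $v$. If $p=1$, then $g_0$ and $v$ lie in the plane of the first and third coordinates and are orthogonal to $g_1$, which lies in the same plane. Hence $v$ is a multiple of $g_0$. The claim is proved.

With $c=1$, the factor $\sigma$ takes every value in $(0,\frac{\kappa-1}{\kappa+1}]$, and (15) becomes

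$$\sigma^2/\hat\eta^2=(1-\sigma)(1+\kappa\sigma).\tag{16}$$

By (7), we can attain $\sigma=\rho$ for $\eta_0\le\eta\le\eta_1$. The sequence for $\eta_1$ serves for all larger $\eta$. This proves (a).

With $a=2\kappa/(\kappa+1)$ and $c$ free, $\sigma$ takes every value in $(0,\frac{\kappa-1}{3\kappa+1}]$. Here $(\kappa+1)a-\kappa=K^2a^2$, so

$$\sigma^2/\hat\eta^2=\tfrac12\big(K^2(1+\sigma)^2+(1-\sigma)^2\big)\ge K_*^2.$$

The two families meet at $\sigma=\frac{\kappa-1}{3\kappa+1}$, and the right side of (16) increases up to $\sigma=\frac{\kappa-1}{2\kappa}=K\eta_0$. Therefore every $\sigma\in(0,K\eta_0]$ occurs with $\hat\eta\le\sigma/K_*$. Taking $\sigma=K_*\eta$ finishes the proof of (b) and (c). □

**Remark.**

It follows that $R>\eta$ precisely when $\eta<(\kappa-1)/(\kappa+1)$. For fixed $\eta<1/\sqrt2$ and $\kappa\to\infty$, formula (6) gives $1-R\sim1/(\eta^2\kappa)$.

The sequence (14) is a three-dimensional relative of the zigzag of steepest descent [1], and it shows where the loss comes from. Suppose that $\eta$ is small and $\eta^2\kappa$ is large. The first coordinate then carries almost all of $f$, but only a fraction of about $\eta$ of $\|g_k\|$, so the test (2) lets the solver ignore it.

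The plain step would essentially remove the other two components of the gradient, and the next solve would have to deal with the first. Step 3 obtains a slightly lower value of $f$ by overshooting in the third coordinate. This keeps the gradient large and hides the first coordinate again.

## 3. AN EXAMPLE WITH CONJUGATE GRADIENTS

In Section 2 we were free to choose $w_k$. We now compute it by conjugate gradients with the Jacobi (diagonal) preconditioner, started at zero and stopped as soon as (2) holds. Condition (5) is not needed in this section.

**Theorem 3.1**

Let $\kappa>1$, $0<\eta<1$, $\theta_2\le\frac12$ and $\overline M/\underline M\ge2/\eta$. There are a $3\times3$ matrix $J$, with $J^TJ$ of condition number $\kappa$, and a nonempty open set of initial points, such that Algorithm 2.1 with this solver, applied to $F(x)=Jx$, satisfies for all $k$

$$x^{k+1}=x^k+v_k,\qquad\|F_{k+1}\|>\frac{\eta^2(\kappa-1)}{1+\eta^2\kappa}\,\|F_k\|.\tag{17}$$

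**Proof.**

We describe a limiting configuration and then perturb it. Put $L=1/\underline M$. We use (14) with $c=1$, reading it in the orthonormal basis

$$u=(1,1,1)^T/\sqrt3,\qquad(-1,2,-1)^T/\sqrt6,\qquad(1,0,-1)^T/\sqrt2.$$

Let

$$B=LA^{-1}=L\big(I-(1-1/\kappa)uu^T\big),\qquad v_k=B^{-1}(g_{k+1}-g_k).$$

An exact steepest descent step from $g_k$ has relative residual

$$\frac{(\kappa-1)\sqrt{p(2-p)}}{(2-p)\kappa+p}<\sqrt{\frac p{2-p}}.\tag{18}$$

At $p_0=2\eta^2/(1+\eta^2)$, the right side of (18) equals $\eta$, and $\sigma$ equals the constant in (17). We fix $p\in(p_0,1)$ so close to $p_0$ that the left side of (18) is still below $\eta$. Then $\sigma$ exceeds the constant in (17), and $p>\eta^2$.

Using $a(1-\sigma)=1+\sigma$, $\|g_0\|^2=2$ and $p(p\kappa^2+1-p)\le a^2$, we find

$$-Lg_0^Tv_0=(1+\sigma)\|g_0\|^2,$$

$$L^2\|v_0\|^2=(1-\sigma)^2(p\kappa^2+1-p)+(1+\sigma)^2\le(1+\sigma)^2\|g_0\|^2/p.$$

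Hence $\|g_0\|<L\|v_0\|<2\|g_0\|/\eta$ and $-g_0^Tv_0>\eta\|g_0\|\,\|v_0\|$. Since $\theta_1\le\underline M/\overline M\le\eta/2$, the tests (3) hold strictly. By symmetry, they do so for every $k$.

Let $E=\operatorname{Diag}(1,0,-1)$ in the original coordinates. There, the reflection $S$ exchanges the first and third coordinates, so $SE$ is skew-symmetric and $g_{k+1}^TEg_k=0$. The second coordinate of $g_k$ is positive and the other two are different. Thus $g_k$ is not an eigenvector of $E$, and

$$\operatorname{span}\{g_k,Eg_k\}=g_{k+1}^\perp.$$

So $v_k$ minimizes the model on this plane.

Now replace $u$ in the formula for $B$ by

$$u_\varepsilon=\big(\sqrt{1/3+\varepsilon},\ \sqrt{1/3},\ \sqrt{1/3-\varepsilon}\big)^T,$$

and call the result $B_\varepsilon$. Its condition number is $\kappa$. The inverse of its diagonal is

$$P_\varepsilon=\operatorname{Diag}\big(\phi(\varepsilon),\phi(0),\phi(-\varepsilon)\big),\qquad\phi(t)=\frac1{L\big(1-(1-1/\kappa)(1/3+t)\big)}.$$

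As $\varepsilon\downarrow0$,

$$P_\varepsilon\to\phi(0)I,\qquad E_\varepsilon:=\frac{P_\varepsilon-\phi(0)I}{\varepsilon\phi'(0)}\to E.$$

For a gradient $g$, the first conjugate gradient iterate minimizes the model along $P_\varepsilon g$, so it tends to the steepest descent step. If the solver stops there, the subspace of Step 3 is $\operatorname{span}\{g,E_\varepsilon g\}$. The minimizer on this subspace depends continuously on $(B_\varepsilon,E_\varepsilon,g)$ as long as the two vectors are independent. The test (4) always accepts it, because $F$ is linear and $\theta_2\le\frac12$.

Take $J=B_\varepsilon^{1/2}$ with $\varepsilon>0$ small. From now on, $g_k$ denotes the gradients of the algorithm on this problem. By continuity, for all initial gradients near the one in (14), the following hold for $k=0$ and $k=1$:

- the solver stops after one step;
- $g_k$ and $E_\varepsilon g_k$ are independent;
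- (3) and (17) hold.

Finally, $g_1$ is orthogonal to $g_0$ and $E_\varepsilon g_0$. Since $E_\varepsilon$ is symmetric, $g_0$ is orthogonal to $g_1$ and $E_\varepsilon g_1$. So is $g_2$, by Step 3. As the dimension is three, $g_2$ is a multiple of $g_0$, and it is nonzero by (17). The three properties are invariant under scaling of the gradient, so they hold for all $k$. □

**Remark.**

On this example, Step 3 is steepest descent with the two preconditioners $I$ and $P_\varepsilon$, a memoryless form of the multipreconditioning of Bridson and Greif [2]. The period-two argument is analogous to that of Forsythe [7] for the $s$-step gradient method in dimension $s+1$.

The values used in [14] are $\eta=\theta_2=10^{-4}$, $\underline M=10^{-3}$ and $\overline M=10^3$. They satisfy the hypotheses of Theorem 3.1 for every $\kappa$.

On the same problem, the plain iteration satisfies $\|F_k\|\le\sqrt\kappa\,\eta^k\|F_0\|$ and uses at most three inner steps per iteration. Table 1 compares the two methods. Its entries are evaluations of this bound and of (6) and (17), not results of computer runs.

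| $\eta$ | $\kappa$ | $R(\eta,\kappa)$ | Constant in (17) | Iterations, Algorithm 2.1 | Iterations, plain |
|---|---|---|---|---|---|
| $10^{-1}$ | $10^4$ | 0.9901 | 0.9900 | $\ge1360$ | $\le8$ |
| $10^{-2}$ | $10^8$ | 0.9999 | 0.9999 | $\ge138000$ | $\le5$ |
| $10^{-4}$ | $10^8$ | 0.5000 | 0.5000 | $\ge20$ | $\le3$ |
| $10^{-4}$ | $10^{12}$ | 0.9999 | 0.9999 | $\ge138000$ | $\le3$ |

Table 1 – Factors, and iterations needed to divide $\|F\|$ by $10^6$ in the example.

## 4. A LOWER BOUND FOR OTHER DESCENT METHODS

We now ask whether a different curve, scaling or subspace could recover the speed of the plain iteration from (2) alone.

Let $F(x)=J(x-x^*)$, with $J$ square and nonsingular, and write $g(x)=J^TF(x)$. Let $x^0=0$ and $\Gamma\ge1$. A *solver* is any mapping $w(x)$ such that $\|J^TJw(x)+g(x)\|\le\eta\|g(x)\|$ for all $x$.

In one *call*, a method submits two arbitrary vectors $x$ and $u$. It receives $F(x)$, $g(x)$ and $J^Tu$. It also receives $w(x)$, provided that

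$$\|F(x)\|\le\Gamma\|F(x^0)\|.\tag{19}$$

Between calls, the method may make any measurable computation and use random numbers. At the end it outputs a point.

With $\Gamma=1$, this model includes Algorithm 2.1, at a bounded number of calls per trial point. It includes variants that keep all earlier directions. It also includes nonmonotone searches such as that of Grippo, Lampariello and Lucidi [9], whose iterates stay in the initial level set.

**Theorem 4.1**

Let $0<\eta<1$, $\kappa>1$ and $\Gamma\ge1$.

(a) Let $N$ be an integer with $1\le N\le\eta\sqrt\kappa/(56\Gamma)$, and let $0<\delta<1$. There is a dimension $n$ with the following property. For every method that makes at most $N$ calls, there are a problem, with $J^TJ$ of condition number at most $\kappa$, and a solver, such that the output $x$ satisfies $\|F(x)\|>\frac12\|F(x^0)\|$ with probability at least $1-\delta$.

(b) Suppose that the eigenvalues of $J^TJ$ lie in a known interval $[L/\kappa,L]$, and let $0<\epsilon<1$. There is a deterministic method which, for every solver, reaches $\|F(x)\|\le\epsilon\|F(x^0)\|$ with at most

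$$\Big\lceil\frac{\eta\sqrt\kappa}{2\Gamma}\Big\rceil+1+\Big\lceil\frac{\log(\Gamma/\epsilon)}{\log(1/\eta)}\Big\rceil$$

calls.

**Proof.**

The use of chain matrices and Chebyshev polynomials is classical; see Nemirovsky [15]. The reduction of adaptive queries to Gaussian vectors follows an idea of Chewi et al. [4]. The additional ingredient is a false solution, with small gradient and large residual, to which the solver always points.

*A basic problem.* Index the coordinates of $\mathbb R^{N+1}$ from $0$ to $N$, with unit vectors $e_i$. Define the bidiagonal matrix $H$ by

$$(Hs)_0=s_0,\qquad(Hs)_1=Ns_1-\sqrt N\,s_0,\qquad(Hs)_i=N(s_i-s_{i-1})\quad(2\le i\le N).$$

Its absolute row and column sums are at most $2N$, so $\|H\|\le2N$. Let $h=(1,N^{-1/2},\dots,N^{-1/2})^T$. Then $\|h\|^2=2$, and

$$\sum_{j\le i}h_j(Hs)_j=\sqrt N\,s_i\qquad(1\le i\le N).\tag{20}$$

Hence $s_i^2\le2\|Hs\|^2/N$ for $i\ge1$, and so $\|H^{-1}\|\le\sqrt3$.

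Put $T=16\Gamma/\eta$. On $\mathbb R^{N+1}\times\mathbb R^{N+1}$ define

$$\bar J=\operatorname{Diag}(TH,H),\qquad b=(e_0,0),\qquad\bar F(s)=\bar Js+b,\qquad s^\#=(-h/T,\ 3\Gamma h).$$

The condition number of $\bar J$ is at most $2\sqrt3\,NT\le\sqrt\kappa$, and $\|\bar F(0)\|=1$. Since $Hh=e_0=H^Te_0$,

$$\bar F(s^\#)=\bar J^T\bar F(s^\#)=(0,\ 3\Gamma e_0).\tag{21}$$

Let $X_j$ be spanned by $s^\#$ and by the unit vectors of index less than $j$ in both blocks. Let $Y_j$ be spanned by the unit vectors of index at most $j$ in both blocks. Then

$$\bar F(X_j)\subset Y_j,\qquad\bar J^TY_j\subset X_{j+1}.\tag{22}$$

Every $s\in X_N$ has the form $qs^\#+(s',s'')$ with $s'_N=s''_N=0$. Write $\bar F(s)=(\bar F_1,\bar F_2)$. By (20) with $i=N$, we have $h^T\bar F_1=1-q$ and $h^T\bar F_2=3\Gamma q$. Therefore

$$\|\bar F(s)\|^2\ge\frac{(1-q)^2+9\Gamma^2q^2}2\ge\frac9{20},\qquad\|\bar J^T\bar F(s)\|\ge\frac{T\|\bar F_1\|}{\sqrt3}\ge\frac{T|1-q|}{\sqrt6}.\tag{23}$$

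*Hiding the coordinates.* Let $n=(2N+2)\ell$, where $\ell$ will be large. We identify $\mathbb R^n$ with the matrices of $2N+2$ rows and $\ell$ columns, with the Frobenius norm. Fix a unit vector $z\in\mathbb R^\ell$. Let $U$ and $V$ be independent, uniformly distributed orthogonal maps of $\mathbb R^n$, and put

$$\hat F(\hat x)=\bar J\hat x+bz^T,\qquad F(x)=U\hat F(V^Tx),\qquad x^\#=V(s^\#z^T).$$

The Jacobian of $F$ has the same condition number as $\bar J$. Moreover, $\|F(x^0)\|=1$ and, by (21), $\|g(x^\#)\|=3\Gamma$. For the moment, we run the method with the answer $w(x)=x^\#-x$ at every point that satisfies (19). We check below that these answers are admissible with high probability.

Fix the random numbers of the method, and disclose $U$ and $V$ gradually. We begin by disclosing $x^\#$. At each call, we disclose $V^Tx$ and $U^Tu$, and then the images under $U$ and $V$ that form the answers. At the end, we disclose $V^Tx$ for the output $x$.

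At any moment, $V$ is known on a subspace $\mathcal V$ and $U$ on a subspace $\mathcal U$. By the invariance of the uniform distribution, they are conditionally independent and uniform among the orthogonal maps with these restrictions. So, for a vector $x$ determined by the past, the component of $V^Tx$ in $\mathcal V^\perp$ has known length and, if nonzero, uniform direction.

We may therefore generate this component as a multiple of the projection on $\mathcal V^\perp$ of a new standard Gaussian matrix $G$. Then $V^Tx\in\mathcal V+\operatorname{span}\{G\}$. The same applies to $U^Tu$. In all, $2N+1$ independent Gaussian matrices suffice, and we may draw them in advance.

Let $Z\subset\mathbb R^\ell$ be the span of all their rows, and let $\mathcal Z$ be the space of matrices whose rows lie in $Z$. This space is invariant under left multiplication by $\bar J$ and $\bar J^T$. By (22) and induction, after $j$ calls,

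$$\mathcal V\subset X_jz^T+\mathcal Z,\qquad\mathcal U\subset Y_jz^T+\mathcal Z.$$

In particular, for every submitted point $x$ and for the output,

$$V^Tx=sz^T+W,\qquad s\in X_N,\quad W\in\mathcal Z.\tag{24}$$

The law of $Z$ is invariant under rotations. Hence the expected squared norm of the projection of $z$ on $Z$ is at most $(2N+1)(2N+2)/\ell$. We take $\ell$ so large that, with probability at least $1-\delta$, there is a unit vector $\xi\in Z^\perp$ with $z^T\xi\ge0.95$.

On this event, we multiply $\hat F(V^Tx)$ and $\bar J^T\hat F(V^Tx)$ on the right by $\xi$. This removes the terms in $W$ and does not increase norms. Thus every point (24) satisfies

$$\|F(x)\|\ge0.95\,\|\bar F(s)\|,\qquad\|g(x)\|\ge0.95\,\|\bar J^T\bar F(s)\|.$$

By (23), $\|F(x)\|>\frac12$. If $x$ also satisfies (19), then (23) gives $|q|\le\sqrt2/2.85<\frac12$, and so

$$\eta\|g(x)\|\ge\frac{0.95\cdot16\,\Gamma}{2\sqrt6}>3\Gamma=\|g(x^\#)\|=\|J^TJ(x^\#-x)+g(x)\|.$$

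Hence all the answers were admissible.

Now define the solver to return $x^\#-x$ where this is admissible, and $x^*-x$ elsewhere. On the above event, the method has the same run with this solver as the one just analyzed. Averaging over the random numbers of the method and applying Fubini's theorem, we obtain fixed $U$ and $V$ for which (a) holds.

*The upper bound.* Put $j=\lceil\eta\sqrt\kappa/(2\Gamma)\rceil$ and $B=J^TJ$. The identity

$$\psi(\sin^2\vartheta)=\frac{\sin((2j+1)\vartheta)}{(2j+1)\sin\vartheta}$$

defines a polynomial $\psi$ of degree $j$ with $\psi(0)=1$. On $[0,1]$ we have $|\psi(t)|\le1$ and $\sqrt t\,|\psi(t)|\le1/(2j+1)$.

The point $\tilde x=x^*+\psi(B/L)(x^0-x^*)$ is a known linear combination of $g_0,Bg_0,\dots,B^{j-1}g_0$. It costs $j$ calls, because $Bx=g(x)-g_0$. It satisfies

$$\|F(\tilde x)\|\le\|F(x^0)\|,\qquad\|g(\tilde x)\|\le\frac{\sqrt L}{2j+1}\|F(x^0)\|.$$

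After $i\ge1$ plain iterations from $\tilde x$, the residual is at most

$$\sqrt{\kappa/L}\;\eta^i\|g(\tilde x)\|\le\eta^{i-1}\Gamma\|F(x^0)\|.$$

So (19) holds at each of these points, and (b) follows. □

**Remark.**

The solver in (a) satisfies (2), but its full step increases $f$. Conjugate gradients started at zero never do this on a linear problem. Thus Theorem 4.1 limits what can be deduced from Step 2 as it is stated, and does not apply to methods that exploit more about the solver.

With conjugate gradients, the loss in Theorem 3.1 can be avoided by stepping to $x^k+v_k$ only when $v_k$ itself passes the test (2), and to $x^k+w_k$ otherwise. On linear problems this iteration decreases $f$ and gives $\|g_{k+1}\|\le\eta\|g_k\|$.

## 5. CONCLUSIONS

For a fixed tolerance $\eta$, the global convergence theorem of [14] cannot be complemented by a linear rate that is independent of the conditioning. At regular zero-residual solutions with inactive safeguards, the best possible statement for $\eta\ge\eta_0$ is formula (6). The obstacle is Step 3. In the examples of Sections 2 and 3 the first trial point is always accepted, so neither the parabola nor the scaling of the gradient has any effect.

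The relevant quantity is $\eta\sqrt\kappa$, the tolerance times the condition number of the Jacobian. When it is large, Algorithm 2.1 can need order $\eta^2\kappa$ iterations per digit. In the model of Section 4, with $\Gamma=1$ and $\eta\le\frac12$, the best method needs order $\eta\sqrt\kappa$ calls to halve the residual. Allowing the residual to grow by a factor $\Gamma$ divides this leading term by $\Gamma$.

Two questions remain open. For $0<\eta<\eta_0$ we have not determined $R(\eta,\kappa)$ exactly. Theorem 2.2(c) suggests that the sequences (14) are extremal there too, but we have no proof. We have also not treated nonlinear problems with nonzero residual, where the first trial point may be rejected near the solution and the shape of the curve can influence the rate.
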